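# Anytime-Feasible Resource Allocation When Each Link Knows Only Its Own Delay Bound: Order-Optimal Gains Under Time-Varying Delays and Switching

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study Laplacian-gradient resource allocation over undirected networks with smooth strongly convex costs and bounded time-varying delays. The two ends of a link apply each packet at the same step, so every iterate is feasible. We ask how large the gain of a link can be if it depends only on that link's delay bound $T-1$ and on degree and curvature bounds at its two ends. We determine the order of the answer in three settings. On a fixed network of linear links that exchange data at every step, it is $1/T$, however the delays vary and however slow the other links are. The largest delay then enters the convergence time additively. If links exchange one packet every $T$ steps on their own schedules, it is $1/(T\log T)$ per step. A gain of this order also tolerates sector-bounded quantization and the loss of a bounded fraction of packets. On uniformly connected switching networks, it is $1/T^2$. The three converses hold for quadratic costs, constant delays and degrees at most four.

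**INDEX TERMS** Anytime feasibility, heterogeneous delays, resource allocation, switching networks, Zames–Falb multipliers.

## I. INTRODUCTION

Generators that meet a demand, and servers that share a workload, must divide a fixed total at least cost. Laplacian-gradient protocols do so by moving resource along each link toward the end with the lower marginal cost. The total never changes, so the protocol can be stopped at any iteration. Doostmohammadian *et al.* [1] showed how to keep this *anytime feasibility* under heterogeneous time-varying delays, nonlinear links and switching topology.

Their tuning is set by the largest delay $\bar\tau$ in the network. Either all agents wait $\bar\tau+1$ steps between updates (the double time-scale scheme), or the common step size is divided by $\bar\tau+1$ (the single time-scale scheme). One slow link therefore slows every link, and every agent must know about it. This paper determines how far a link can instead be tuned from its own delay alone. The difficulty is that fast links can change the marginal costs many times while one packet is in transit on a slow link.

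### A. RELATED LITERATURE

Delay-free Laplacian-gradient methods are analyzed in [2], [3], and over switching graphs in [4]. The recent work [5] adds momentum and quantization under time-varying delays on a fixed graph, again using a network-wide delay bound.

Gains inversely proportional to a user's own delay originate in congestion control. Johari and Tan [6] conjectured their stability, and Massoulié [7] and Vinnicombe [8] proved such conditions for linearized dynamics with constant delays. Global results for particular nonlinear congestion controllers appear in [9].

The closest work is by Even, Hendrikx and Massoulié [10]. Using [7], they note that an own-delay rule stabilizes linear averaging with constant delays. Their convergence rates are obtained by holding each packet until its delay bound, with gains that depend on the adjacent links. Their condition (10) forces the product of the gains of two adjacent links to be $O(T^{-2})$ if one of them has delay $T$. We know of no earlier result that allows gains of order $1/T$, link by link, under time-varying delays, even for quadratic costs.

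Our analysis uses Zames–Falb multipliers [11] with exponential weights [12], [13], and the homotopy argument of [14]. Such multipliers are applied to a single constant delay in [15]. Gaining a fractional time derivative from a nonlocal multiplier goes back to Kaplan's work on parabolic equations [16]. What we add is to match the fractional order to the way packets are used, so that one multiplier controls all time-scales at once. Other borrowed tools are credited where they appear.

### B. MAIN CONTRIBUTIONS

Let $T$ be one plus the delay bound of a link. Table 1 gives the largest order of gain for which convergence is guaranteed on every network. All results concern undirected networks with smooth strongly convex costs, where both ends of a link apply a packet simultaneously.

**TABLE 1. Largest safe gain per step. The constants in the last two converses depend on the gain given to undelayed links.**

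| Setting | Gain | Sufficient | Necessary |
|---|---|---|---|
| Fixed graph, single time-scale, linear links | $1/T$ | Theorem 1 | Lemma 3 |
| Fixed graph, double time-scale with a schedule for each link | $1/(T\log T)$ | Theorem 2 | Theorem 3 |
| Switching graph | $1/T^2$ | Theorem 4 | Theorem 5 |

In more detail:

(i) On a fixed graph, a link pays only for its own delay, even when all delays vary arbitrarily. The time constant is at most of the order of the largest delay *plus* the inverse algebraic connectivity of the gain-weighted graph, scaled by the strong convexity.

(ii) Sending one packet per period costs exactly a logarithm. The same logarithm pays for sector-bounded quantization and a bounded fraction of lost packets.

(iii) Switching costs a further power of $T$, even when the graph is connected at every instant. In particular, the classical own-delay rule does not extend to the switching networks of [1].

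### C. PAPER ORGANIZATION

Section II gives the models and preliminary lemmas. Section III reduces convergence to a test on individual links. Sections IV and V treat fixed and switching networks. Section VI discusses an example, and Section VII concludes.

## II. PROBLEM STATEMENT

*General Notation:* $|\cdot|$ is the Euclidean norm and $\log$ has base 2. For sequences on $\mathbb Z$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the $\ell^2$ inner product and norm, $\hat y(\omega)=\sum_k y(k)e^{-\mathrm ik\omega}$, and $(Sy)(k)=y(k-1)$. For operators, $\|\cdot\|$ is the induced norm. Integrals are over $[-\pi,\pi]$ against $d\omega/2\pi$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $X\asymp Y$ means $cY\le X\le CY$.

The $n\ge2$ agents solve

$$\min_{\mathbf x\in\mathbb R^n}\ F(\mathbf x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n x_i=b. \tag{1}$$

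*Assumption 1:* Each $f_i$ is $\mu$-strongly convex, $\mu>0$, and $f_i'$ is $L_i$-Lipschitz.

This assumption holds throughout. Let $\mathbf x^*$ be the optimizer and $\overline F=F-F(\mathbf x^*)$. The vector $\nabla F(\mathbf x^*)$ is a multiple of $\mathbf 1$.

For a link $e=\{i,j\}$, fix an orientation and put $\mathbf u_e=\mathbf e_i-\mathbf e_j$ and $g_e(s)=\mathbf u_e^\top\nabla F(\mathbf x(s))$. Let $T_e-1$ bound its delay, and let $T_{\max}=\max_eT_e$. The protocol is

$$\mathbf x(k+1)=\mathbf x(k)-\sum_e\eta_e\mathbf u_e\sum_s a_e(k,s)\,q_e(g_e(s)),\qquad k\ge0. \tag{2}$$

Here $\eta_e>0$ is the gain and $q_e$ is the link nonlinearity, with $q_e(0)=0$. The weight $a_e(k,s)\ge0$ describes how data from step $s$ are used at step $k$. It is defined for all integers $k,s$ and vanishes unless $0\le k-s<T_e$.

The history $\mathbf x(s)$, $-T_{\max}<s\le0$, is feasible and otherwise arbitrary. We write $\overline F_0$ for its largest residual. Since $\mathbf 1^\top\mathbf u_e=0$, all iterates are feasible. As in [1, Assumption 5], this relies on both ends applying a packet at the same step.

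We consider three models. In each, the delays $\tau_e(\cdot)\in\{0,\dots,T_e-1\}$ are arbitrary.

*Model I (single time-scale):* The graph is fixed and connected, and $q_e(z)=z$. One of the following holds on all links.

- (a) Every packet is applied on arrival, as in [1]: $a_e(k,s)=1$ if $k=s+\tau_e(s)$, and $0$ otherwise.
- (b) One delayed value is applied at every step, as in [5]: $a_e(k,s)=1$ if $s=k-\tau_e(k)$, and $0$ otherwise.

*Model II (intermittent or nonlinear links):* The graph is fixed and connected. For some $\kappa\in(0,1]$, we have $\kappa\le q_e(z)/z\le1$ for $z\ne0$, and every interval $I$ of $T_e$ consecutive steps satisfies

$$\kappa T_e\le\sum_{s\in I}\sum_k a_e(k,s)\le T_e. \tag{3}$$

This includes the *local double time-scale scheme*. There, link $e$ exchanges one packet every $T_e$ steps, with its own phase, and applies it on arrival with weight $T_e$. It also includes logarithmic quantization of $g_e$, after scaling, and Model I(a) when at least a fraction $\kappa$ of the packets in each such interval arrive.

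*Model III (switching):* A set $\mathcal E(s)$ of links is active at step $s$. For some $B$, the union of any $B$ consecutive sets connects all agents. We have $a_e(k,s)=1$ if $e\in\mathcal E(s)$ and $k=s+\tau_e(s)$, and $0$ otherwise. Further, $0<q_e(z)/z\le1$ for $z\neq0$, and $\inf_{|z|\ge\epsilon}|q_e(z)|>0$ for every $\epsilon>0$. This allows clipping.

Let $d_i$ be an upper bound on the number of links at agent $i$. In Model III it need only bound the number active at any one step. For $e=\{i,j\}$ define

$$\Lambda_e=L_id_i+L_jd_j .$$

*Definition 1:* A *local rule* is a function $\phi:\{1,2,\dots\}\to(0,\infty)$, used by setting $\eta_e=\phi(T_e)/\Lambda_e$. It is *safe* for a model if $\mathbf x(k)\to\mathbf x^*$ for all networks, costs, delays and histories allowed by that model.

### A. PRELIMINARY DEFINITIONS AND LEMMAS

For $e=\{i,j\}$, the Cauchy–Schwarz inequality gives

$$(y_i-y_j)^2\le\Lambda_e\Big(\frac{y_i^2}{L_id_i}+\frac{y_j^2}{L_jd_j}\Big). \tag{4}$$

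For a fixed connected graph, let $U$ be the matrix with columns $\sqrt{\eta_e}\,\mathbf u_e$. Let $\lambda_2$ be the smallest positive eigenvalue of the weighted Laplacian $UU^\top$. Every $\boldsymbol\xi\perp\mathbf 1$ equals $U\mathbf w$ for some $\mathbf w$ with $|\mathbf w|^2\le|\boldsymbol\xi|^2/\lambda_2$. Hence, for real or complex vectors,

$$|\mathbf y^*\boldsymbol\xi|\le\lambda_2^{-1/2}|U^\top\mathbf y|\,|\boldsymbol\xi|\qquad(\boldsymbol\xi\perp\mathbf 1). \tag{5}$$

To a feasible $\mathbf x$ we associate $\mathbf p=\nabla F(\mathbf x)-\nabla F(\mathbf x^*)$ and $\mathbf z=U^\top\mathbf p$. Thus $z_e=\sqrt{\eta_e}\,g_e$.

*Lemma 1:* Let the graph be fixed and connected, let $1\le\ell_e\le1/(\eta_e\Lambda_e)$, and put $\Phi(\mathbf x)=\overline F(\mathbf x)-\frac12\sum_e\ell_ez_e^2$. For feasible $\mathbf x,\mathbf x'$ and any $\mathbf w$,

$$\mathbf p^\top(\mathbf x-\mathbf x')-\sum_e\ell_ez_e(z_e-z_e')\ge\Phi(\mathbf x)-\Phi(\mathbf x'), \tag{6}$$

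$$\overline F(\mathbf x-U(\mathbf z+\mathbf w))\le\overline F(\mathbf x)-\tfrac12|\mathbf z|^2+\tfrac12|\mathbf w|^2, \tag{7}$$

$$2\mu\lambda_2\overline F(\mathbf x)\le|\mathbf z|^2\le2\overline F(\mathbf x). \tag{8}$$

*Proof:* Summing (4) over the links gives $\sum_e\ell_e(U^\top\mathbf y)_e^2\le\sum_iy_i^2/L_i$. By the standard inequality for smooth convex functions [17, Theorem 2.1.5] and feasibility,

$$F(\mathbf x')-F(\mathbf x)-\mathbf p^\top(\mathbf x'-\mathbf x)\ge\sum_i\frac{(p_i-p_i')^2}{2L_i}\ge\frac12\sum_e\ell_e(z_e-z_e')^2 .$$

This rearranges to (6). Taking $\mathbf x=\mathbf x^*$ gives the right side of (8). The left side follows from $\overline F(\mathbf x)\le\mathbf p^\top(\mathbf x-\mathbf x^*)-\frac\mu2|\mathbf x-\mathbf x^*|^2$ and (5).

Finally, $\|U^\top\operatorname{diag}(\sqrt{L_i})\|\le1$, so $\sum_iL_i(U\mathbf v)_i^2\le|\mathbf v|^2$. Smoothness gives $F(\mathbf x-U\mathbf v)\le F(\mathbf x)-\mathbf z^\top\mathbf v+\frac12|\mathbf v|^2$, which is (7) for $\mathbf v=\mathbf z+\mathbf w$. ■

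The next lemma bounds the effect of an arbitrary choice of delay. Its proof is the dyadic argument of Rademacher and Menshov.

*Lemma 2:* For $y\in\ell^2$, let $O_Ty(k)=\max_{|j|<T}|y(k+j)-y(k)|$. Then

$$\|O_Ty\|^2\le CT\log(2T)\int|\omega|\,|\hat y|^2,\qquad\|O_Ty\|^2\le CT^{3/2}\int|\omega|^{3/2}|\hat y|^2. \tag{9}$$

*Proof:* Put $\Delta_ly(k)=y(k+2^l)-y(k)$, and let $0\le j<T$. The binary expansion of $j$ writes $y(k+j)-y(k)$ as a sum of terms $\Delta_ly(k+m2^l)$, at most one for each $l\ge 0$ with $2^l<T$. As $j$ varies, $m$ takes at most $T2^{-l}$ values. Bound the maximum over $m$ by the root of the sum of squares, and treat negative $j$ in the same way. This gives

$$\|O_Ty\|\le2\sum_{2^l<T}(T2^{-l})^{1/2}\|\Delta_ly\|,\qquad\|\Delta_ly\|^2\le\int\min\{4,4^l\omega^2\}|\hat y|^2 .$$

There are at most $\log(2T)$ terms, and $\sum_l2^{-l}\min\{4,4^l\omega^2\}\le8|\omega|$. Cauchy–Schwarz now gives the first bound. For the second, use $\min\{4,u^2\}\le2|u|^{3/2}$ and $\sum_{2^l<T}2^{l/4}\le CT^{1/4}$. ■

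*Lemma 3:* A rule that is safe for Model I or III satisfies $\phi(T)<2\sin\frac{\pi}{4T-2}\le\frac{\pi}{2T-1}$. A rule that is safe for Model II satisfies $\phi(1)<2$.

*Proof:* Take two agents with $f_i(x)=x^2/2$, $L_i=d_i=1$, and one linear link of constant delay $T-1$. Their difference obeys $y(k+1)=y(k)-\phi(T)y(k-T+1)$. By Levin and May [18], all solutions tend to zero exactly when $0<\phi(T)<2\sin\frac\pi{4T-2}$. For $T=1$ this network also belongs to Model II. ■

## III. A LINK-BY-LINK CONVERGENCE TEST

The usual descent argument compares consecutive iterates. Here we use (6) for all pairs of times, with weights that decay like a power of the lag, up to an exponential cutoff. Since a power has no preferred time-scale, the same weights serve every link.

### A. FRACTIONAL MULTIPLIERS

Fix $\alpha,\beta\ge0$ with $0<\alpha+\beta\le\frac12$. Also fix $0<\sigma\le\frac14$ and $0<\rho\le\sigma/4$. Put

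$$\nu=\alpha-\beta,\qquad\theta=e^\rho,\qquad h(\omega)=\sigma+|\omega|.$$

For $e^{-\sigma}<|\zeta|<e^\sigma$ define, with principal branches,

$$K(\zeta)=(1-e^{-\sigma}/\zeta)^\alpha(1-e^{-\sigma}\zeta)^{-\beta},\qquad M(\zeta)=(1-\zeta)K(\zeta).$$

*Lemma 4:* On this annulus, $M(\zeta)=\sum_{j\ne0}m_j(1-\zeta^j)$ with all $m_j\ge0$. Moreover,

$$|K(\theta e^{-\mathrm i\omega})|\asymp h^\nu,\qquad0<-M(\theta^2)\le C\rho\sigma^\nu, \tag{10}$$

and for $2\sigma\le t\le2$,

$$\operatorname{Re}\big[K(\theta e^{-\mathrm i\omega})(1-e^{-t-\mathrm i\omega})\big]\ge c(\alpha+\beta)\,h^\nu\,(t+|\omega|). \tag{11}$$

*Proof:* The first claim is a discrete form of Vigon's construction of Lévy exponents from Wiener–Hopf factors [19], and we verify it directly. The binomial series gives

$$(1-e^{-\sigma}/\zeta)^\alpha=1-\sum_{j\ge1}\gamma_j\zeta^{-j},$$

where the $\gamma_j\ge0$ are nonincreasing and have sum at most 1.

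The Taylor coefficients $r_j$ of $(1-e^{-\sigma}\zeta)^{-\beta}$ satisfy $r_0=1$ and $r_{j+1}=e^{-\sigma}\frac{j+\beta}{j+1}r_j$. These factors increase with $j$ and stay below $e^{-\sigma}$. Hence

$$(1-\zeta)(1-e^{-\sigma}\zeta)^{-\beta}=1-\sum_{j\ge1}\delta_j\zeta^j,$$

where the $\delta_j=r_{j-1}-r_j\ge0$ are nonincreasing and have sum 1.

For $j\ge1$, the coefficient of $\zeta^j$ in the product is $-\delta_j+\sum_{i\ge1}\gamma_i\delta_{i+j}\le0$. The coefficient of $\zeta^{-j}$ is nonpositive for the same reason. The constant term is fixed by $M(1)=0$.

For $0<t\le2$ we have $|1-e^{-t-\mathrm i\omega}|\asymp t+|\omega|$, which gives (10). For $\omega\in[0,\pi]$, the argument of $1-e^{-t-\mathrm i\omega}$ is

$$\psi_t=\arctan\frac{\sin\omega}{e^t-\cos\omega}\in[0,\pi/2),$$

and it is nonincreasing in $t$. The product in (11) has argument $\psi_t-\alpha\psi_{\sigma+\rho}-\beta\psi_{\sigma-\rho}$. This lies between $-(\alpha+\beta)\pi/2$ and $(1-\alpha-\beta)\pi/2$, so its cosine is at least $\alpha+\beta$. Negative $\omega$ follows by conjugation. ■

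### B. PROOF OF CONVERGENCE FROM THE TEST

Define the bounded operators on $\ell^2$

$$\mathsf K=K(\theta S),\quad\mathsf M=(1-\theta S)\mathsf K,\quad\mathsf N=\theta S\mathsf K,\quad(\mathsf D_ey)(k)=\sum_s\theta^{k-s}a_e(k,s)y(s).$$

Also put

$$[y]_r^2=\int h^r|\hat y|^2,\qquad\|y\|_e^2=[y]_\nu^2+\ell_e[y]_{\nu+1}^2 .$$

Link $e$ *passes the test with constant* $A\ge1$ if, for all $y,z\in\ell^2$ and for both $\mathsf D=\mathsf D_e$ and $\mathsf D=I$,

$$\langle z,\mathsf N\mathsf Dz+\ell_e\mathsf Mz\rangle\ge A^{-1}\|z\|_e^2, \tag{12}$$

$$|\langle y,\mathsf N\mathsf Dz\rangle|\le A\|y\|_e\|z\|_e. \tag{13}$$

*Lemma 5:* There is an absolute $c_0\in(0,\frac14]$ with the following property. Let the graph be fixed and connected, with $q_e(z)=z$ and $\sum_ka_e(k,s)\le T_e$. Let

$$1\le\ell_e\le\frac1{\eta_e\Lambda_e},\qquad\sigma\le\min\Big\{\mu\lambda_2,\frac1{4T_{\max}}\Big\},\qquad\rho\le\frac{c_0\sigma}{A^2}.$$

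If every link passes the test with constant $A$, then (2) satisfies

$$\overline F(\mathbf x(k))\le CA^3\sigma^{-6}e^{-2\rho k}\,\overline F_0,\qquad k\ge0 .$$

*Proof:* A tilde denotes multiplication by $\theta^k$, except that $\tilde{\mathbf x}(k)=\theta^k(\mathbf x(k)-\mathbf x^*)$. Let $\mathsf D=\operatorname{diag}(\mathsf D_e)$. For $\vartheta\in[0,1]$, consider the system

$$\mathbf x(k+1)=\mathbf x(k)-U\mathbf v(k),\qquad\tilde{\mathbf v}=(1-\vartheta)\tilde{\mathbf z}+\vartheta\mathsf D\tilde{\mathbf z}+\tilde{\mathbf w}. \tag{14}$$

Here $\mathbf x(k)=\mathbf x^*$ for $k<0$, and the input $\tilde{\mathbf w}\in\ell^2$ vanishes for $k<-1$. Call $\vartheta$ *stable* if $\tilde{\mathbf z}\in\ell^2$ for every such input.

*Step 1: an estimate for stable $\vartheta$.* By (8) and Assumption 1, the sequences $\tilde{\mathbf x},\tilde{\mathbf p},\tilde{\mathbf v}$ are in $\ell^2$, and $\theta^{2k}\Phi(\mathbf x(k))$ is summable. Put

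$$Z^2=\sum_e\|\tilde z_e\|_e^2,\qquad W^2=\sum_e[\tilde w_e]_\nu^2,\qquad\Pi=\langle\tilde{\mathbf p},\tilde{\mathbf x}\rangle .$$

Convexity gives $\Pi\ge\sum_k\theta^{2k}\overline F(\mathbf x(k))$, and strong convexity gives $\Pi\ge\mu\|\tilde{\mathbf x}\|^2$.

Apply (6) to $\mathbf x(k)$ and $\mathbf x(k-j)$, multiply by $m_j\theta^{2k}$, and sum over $k$ and $j$. The sums converge absolutely because $\theta^2<e^\sigma$. We obtain

$$\langle\tilde{\mathbf p},\mathsf M\tilde{\mathbf x}\rangle-\sum_e\ell_e\langle\tilde z_e,\mathsf M\tilde z_e\rangle\ge M(\theta^2)\sum_k\theta^{2k}\Phi(\mathbf x(k))\ge-C\rho\sigma^\nu\Pi,$$

where the last step uses $\Phi\le\overline F$ and (10).

By (14), $\mathsf M\tilde{\mathbf x}=-U\mathsf N\tilde{\mathbf v}$. Conditions (12) and (13) persist under convex combinations of $I$ and $\mathsf D_e$. Also $|\langle y,\mathsf Nw\rangle|\le C[y]_\nu[w]_\nu$ by (10). Therefore

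$$A^{-1}Z^2\le CZW+C\rho\sigma^\nu\Pi. \tag{15}$$

To bound $\Pi$, split its Parseval integral at $|\omega|=\sigma$. By (5) and $\sigma\le\mu\lambda_2$, the low frequencies contribute at most

$$C\lambda_2^{-1/2}\sigma^{-\nu/2}Z\|\tilde{\mathbf x}\|\le C\sigma^{-(1+\nu)/2}Z\sqrt\Pi\le\tfrac12\Pi+C\sigma^{-1-\nu}Z^2 .$$

The high frequencies contribute $-\langle\mathbf y,\mathsf N\tilde{\mathbf v}\rangle$. Here $\hat{\mathbf y}$ vanishes for $|\omega|\le\sigma$, and elsewhere is the transform of $\tilde{\mathbf z}$ divided by $\overline{M(\theta e^{-\mathrm i\omega})}$. For $|\omega|>\sigma$ this divisor has modulus at least $ch^{1+\nu}\ge c\sigma^{1+\nu}$. By (13), the contribution is at most $C\sigma^{-1-\nu}Z(AZ+W)$. Thus

$$\Pi\le C\sigma^{-1-\nu}Z(AZ+W).$$

Substitute this in (15). For $c_0$ small enough, the term in $Z^2$ on the right is absorbed by the left side, and $Z\le CAW$. Since $|\nu|\le\frac12$, we have $W^2\le C\sigma^{-1/2}\|\tilde{\mathbf w}\|^2$. It follows that

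$$\sum_k\theta^{2k}\overline F(\mathbf x(k))\le\Pi\le CA^3\sigma^{-2}\|\tilde{\mathbf w}\|^2. \tag{16}$$

By (8), this gives $\|\tilde{\mathbf z}\|\le G\|\tilde{\mathbf w}\|$, with $G$ independent of $\vartheta$.

*Step 2: every $\vartheta$ is stable.* For $\vartheta=0$, (7) and (8) give

$$\overline F(\mathbf x(k+1))\le(1-\sigma)\overline F(\mathbf x(k))+\tfrac12|\mathbf w(k)|^2 .$$

Since $\theta^2(1-\sigma)<1$, the value $0$ is stable.

Now let $\vartheta$ be stable and let $G|\vartheta'-\vartheta|\,\|\mathsf D-I\|\le\frac12$. Let $\tilde{\mathbf z}^H$ be the response of system $\vartheta'$ to $\tilde{\mathbf w}$, truncated after step $H$. By causality, it agrees up to step $H$ with the response of system $\vartheta$ to the input $\tilde{\mathbf w}+(\vartheta'-\vartheta)(\mathsf D-I)\tilde{\mathbf z}^H$. Hence $\|\tilde{\mathbf z}^H\|\le G\|\tilde{\mathbf w}\|+\frac12\|\tilde{\mathbf z}^H\|$ for every $H$, so $\vartheta'$ is stable. Finitely many such steps reach $\vartheta=1$.

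*Step 3: the history.* For $k\ge0$, protocol (2) coincides with (14) for $\vartheta=1$ and the following input. Choose $\mathbf w(-1)$ with

$$U\mathbf w(-1)=\mathbf x^*-\mathbf x(0),\qquad|\mathbf w(-1)|^2\le2\overline F_0/(\mu\lambda_2).$$

For $k\ge0$ let $w_e(k)=\sum_{s<0}a_e(k,s)z_e(s)$, evaluated on the actual history. This vanishes for $k\ge T_{\max}$, and $\sum_{k\ge0}|w_e(k)|\le T_{\max}\sum_{-T_{\max}<s<0}|z_e(s)|$. Cauchy–Schwarz and (8) give $\|\tilde{\mathbf w}\|^2\le C\sigma^{-4}\overline F_0$. Now apply (16). ■

## IV. FIXED NETWORKS IN THE PRESENCE OF TIME-VARYING DELAYS

### A. SINGLE TIME-SCALE SCHEME

*Theorem 1:* There are absolute constants $c,C>0$ such that the following holds in Model I, of either type. If

$$\eta_e\Lambda_e\le\frac c{T_e}\quad\text{on every link},$$

then, with $\Theta=T_{\max}+1/(\mu\lambda_2)$,

$$\overline F(\mathbf x(k))\le C\Theta^6e^{-k/(C\Theta)}\,\overline F_0. \tag{17}$$

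In particular, the residual is at most $\varepsilon\overline F_0$ after $O(\Theta\log(2\Theta/\varepsilon))$ steps, for $0<\varepsilon<1$.

*Proof:* Take $(\alpha,\beta)=(0,\frac12)$ for type (a), and $(\alpha,\beta)=(\frac12,0)$ for type (b). Let $\ell_e=\Gamma T_e$ and $\sigma=1/(4\Gamma\Theta)$, where the absolute constant $\Gamma\ge2$ is chosen below. We verify the test for every $\rho\le\sigma/4$, dropping the index on $\ell_e,T_e,\tau_e$.

First consider $\mathsf D=I$. We have

$$\mathsf N+\ell\mathsf M=\ell\,\mathsf K(1-e^{-t}S),\qquad e^{-t}=\theta(1-1/\ell).$$

Since $\ell\ge2$ and $\ell\sigma\le\frac14$, we have $2\sigma\le\frac{15}{16\ell}\le t\le1$. Thus $\ell(t+|\omega|)\ge\frac12(1+\ell h)$. Now (11) gives (12) with an absolute constant, and (10) gives (13).

It remains to show that replacing $I$ by $\mathsf D_e$ is a small perturbation. Define

$$Ry(k)=\max_{|j|<T}|\theta^{|j|}y(k+j)-y(k)|.$$

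Then $Ry\le2O_Ty+\sigma T|y|$. Lemma 2 and $\sigma T\le1$ give $\|Ry\|\le CT^{3/4}[y]_{3/2}$. Put $Y=\mathsf N^*y$, so that $[Y]_r\le C[y]_{r+2\nu}$.

For type (a), $\nu=-\frac12$ and

$$|\langle y,\mathsf N(\mathsf D_e-I)z\rangle|=\Big|\sum_sz(s)\big(\theta^{\tau(s)}Y(s+\tau(s))-Y(s)\big)\Big|\le CT^{3/4}[z]_0\,[y]_{1/2}.$$

For type (b), $\nu=\frac12$ and

$$|\langle y,\mathsf N(\mathsf D_e-I)z\rangle|=\Big|\sum_kY(k)\big(\theta^{\tau(k)}z(k-\tau(k))-z(k)\big)\Big|\le CT^{3/4}[y]_1\,[z]_{3/2}.$$

In both cases, one factor has index $\nu+\frac12$ and the other has index $\nu+1$. Since $1+\ell h\ge\max\{\sqrt{\ell h},\ell h\}$, these norms are at most $\ell^{-1/4}\|\cdot\|_e$ and $\ell^{-1/2}\|\cdot\|_e$, respectively. Hence

$$|\langle y,\mathsf N(\mathsf D_e-I)z\rangle|\le C\,\Gamma^{-3/4}\|y\|_e\|z\|_e .$$

For a large absolute $\Gamma$, every link therefore passes the test with an absolute $A$. Take $c=1/\Gamma$ in the statement, and apply Lemma 5 with $\rho=c_0\sigma/A^2$. ■

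The two types call for opposite exponents. In type (a), packets can arrive in bursts, and $\nu<0$ discounts the bursts. In type (b), one exceptional value can be reused many times, and $\nu>0$ controls individual values. The double time-scale scheme has both features. For it we use $\nu=0$, where Lemma 2 loses a logarithm.

### B. DOUBLE TIME-SCALE SCHEME, LOSSES AND QUANTIZATION

*Theorem 2:* There is an absolute $c>0$ such that the following holds in Model II. If

$$\eta_e\Lambda_e\le\frac{c\,\kappa^2}{T_e\log(2T_e)}\quad\text{on every link},$$

then (17) holds with $\Theta=T_{\max}\log(2T_{\max})+1/(\mu\lambda_2)$ and with $C$ depending only on $\kappa$.

*Proof:* Fix a trajectory. Absorb the factors $q_e(g_e(s))/g_e(s)$ into $a_e(k,s)$, taking the factor to be 1 where it is undefined. The links are now linear, and (3) holds with $\kappa^2$ in place of $\kappa$.

Fix a link and put $T^\sharp=T\log(2T)$. Take $\alpha=\beta$, so that $\nu=0$, and take $\ell=\Gamma T^\sharp$ with $\Gamma\ge1$. The parameters $\beta,\Gamma,\sigma$ are common to all links and are chosen below, with $\sigma\le1/(4\Theta)$.

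Let $\mathcal B(y,z)=\langle y,\theta S\mathsf D_ez\rangle$. Each $s$ lies in $T$ intervals of length $T$, so

$$\mathcal B(y,z)=\sum_j\ \sum_{s=j}^{j+T-1}\sum_k\frac{\theta^{k+1-s}a_e(k,s)}T\,y(k+1)z(s).$$

For each $j$, the inner weights have sum between $\kappa^2$ and 2. The times $s$ and $k+1$ lie in $[j,j+2T)$. Hence $y(k+1)$ is within $O_{2T}y(j)$ of $y(j)$, and $z(s)$ is within $O_{2T}z(j)$ of $z(j)$. In particular, $z(k+1)z(s)\ge\frac12z(j)^2-3\,(O_{2T}z(j))^2$. Lemma 2 gives

$$\mathcal B(z,z)\ge\tfrac12\kappa^2[z]_0^2-CT^\sharp[z]_1^2, \tag{18}$$

$$\mathcal B(y,z)^2\le C\big([y]_0^2+T^\sharp[y]_1^2\big)\big([z]_0^2+T^\sharp[z]_1^2\big). \tag{19}$$

Since $\langle y,\mathsf N\mathsf D_ez\rangle=\mathcal B(\mathsf K^*y,z)$, inequalities (10) and (19) give (13).

The symbol of $\mathsf K$ is the exponential of $\beta$ times a uniformly bounded function, so it is within $C\beta$ of 1. By (19), replacing $\mathsf K^*z$ by $z$ in $\mathcal B(\mathsf K^*z,z)$ costs at most $C\beta([z]_0^2+T^\sharp[z]_1^2)$. Next, write $1-\theta S=(1-e^{-2\sigma}S)-(\theta-e^{-2\sigma})S$ and use (11) with $t=2\sigma$. This gives

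$$\langle z,\mathsf Mz\rangle\ge c\beta[z]_1^2-C\sigma[z]_0^2 .$$

Together with (18), the left side of (12) is at least

$$\big(\tfrac12\kappa^2-C\beta-C\ell\sigma\big)[z]_0^2+(c\beta\Gamma-C)\,T^\sharp[z]_1^2 .$$

Choose $\beta$ to be a small absolute multiple of $\kappa^2$, then $\Gamma$ a large multiple of $\kappa^{-2}$, and then $\sigma$ a small multiple of $\kappa^4/\Theta$. The expression is then at least $\frac14\kappa^2[z]_0^2+T^\sharp[z]_1^2$, so (12) holds with $A=C\kappa^{-2}$.

The weights of the identity operator also satisfy (3), so the same bounds hold for $\mathsf D=I$. Lemma 5 with $\rho=c_0\sigma/A^2$ completes the proof. ■

### C. THE LOGARITHM IS NECESSARY

When all links share one schedule, the double time-scale scheme allows a gain per packet that does not depend on the delay [1, Theorem 2]. This fails when links have their own schedules. Transfers on slow links spread along the fast links, and the schedules can be arranged so that each of about $\log T$ distance scales adds a fixed amount to a typical sample.

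*Theorem 3:* Every rule that is safe for Model II satisfies $\phi(T)=O(1/(T\log T))$ as $T\to\infty$, with a constant depending only on $\phi(1)$. This is already forced by the local double time-scale scheme with costs $x^2/2$, linear links, constant delays and degrees at most three.

*Proof:* Take $b=0$, $L_i=1$ and $d_i=3$. An undelayed link has gain $\eta_0=\phi(1)/6$, and $\eta_0<1/3$ by Lemma 3. A packet on a link of period $T$ transfers $\gamma g_e$, where $\gamma=T\phi(T)/6$. For large $T$, let $J$ be the largest integer such that $N=8\cdot4^J$ satisfies $N^3\le T$. Then $J\ge c\log T$.

*The network.* Take two paths of $N$ nodes with undelayed links. Join their first nodes, and also their last nodes, by undelayed links. Give the two paths opposite states, and let $\mathbf y\in\mathbb R^N$ be their difference. The undelayed links act on $\mathbf y$ by

$$Q=I-\eta_0\big(L_{\rm path}+2\mathbf e_1\mathbf e_1^\top+2\mathbf e_N\mathbf e_N^\top\big),$$

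where $L_{\rm path}$ is the path Laplacian. The eigenvalues of the bracket are nonzero Laplacian eigenvalues of a cycle of length $2N$, so they lie in $[4/N^2,4]$. Hence

$$\|Q^t\|\le\epsilon:=e^{-\eta_0N/2}\qquad\text{for }t\ge T/8. \tag{20}$$

For $0\le j<2^J$, join the paths by links of period $T$ at positions $n_j=N/2+2j$ and $n_j+1$. Call these the even and odd links with index $j$. A packet on such a link subtracts $2\gamma$ times its sample from the corresponding coordinate of $\mathbf y$.

*The schedules.* If $j=\sum_lj_l2^l$ in binary, put $t_j=\sum_lj_l4^l$. These numbers increase with $j$ and are below $4^J$. Let $k_1=\lfloor T/4\rfloor$ and $k_2=\lfloor3T/4\rfloor$. The following pattern repeats with period $T$.

- Odd link $j$ samples at step $k_1+t_j$. Its transfer first appears in $\mathbf y(k_2-t_j)$.
- Even link $j$ samples at step $k_2-t_j$. Its transfer first appears in $\mathbf y(T+k_1+t_j)$.

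All delays are constant and lie in $\{0,\dots,T-1\}$. Define the $2^J\times2^J$ matrix

$$P_{ij}=\begin{cases}(Q^{t_i-t_j})_{n_i+1,\,n_j},&i\ge j,\\0,&i<j.\end{cases}$$

*The norm of $P$.* The ends of the path are more than $4^J$ steps from these positions. So for $i\ge j$, $P_{ij}$ is a transition probability of the walk on $\mathbb Z$ that moves left and right with probability $\eta_0$ each and otherwise stays. The local central limit theorem [20, Chapter 2] states that its $t$-step probabilities $\pi_t$ satisfy

$$\sup_u\Big|\sqrt t\,\pi_t(u)-(4\pi\eta_0)^{-1/2}e^{-u^2/(4\eta_0t)}\Big|\to0 .$$

Suppose that $i>j$ and that their highest differing binary digit is $l$. Then $\frac234^l\le t_i-t_j\le\frac434^l$, and the two positions are less than $2^{l+2}$ apart. Thus $P_{ij}\ge c_12^{-l}$ for $l\ge l_1$, where $c_1>0$ and $l_1$ depend only on $\eta_0$. There are $2^{J-1+l}$ such pairs for each $l<J$. Therefore

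$$\|P\|\ge2^{-J}\mathbf 1^\top P\mathbf 1\ge\tfrac12c_1(J-l_1). \tag{21}$$

*One period.* The state at step 0 consists of $\mathbf y(0)$ and the vector $\mathbf r$ of samples in transit on the even links. Every such state arises from a feasible history. Let $\mathbf s$ and $\mathbf r'$ be the next samples on the odd and even links. By linearity,

$$\begin{aligned}\mathbf s&=-2\gamma P\mathbf r+E_1\mathbf y(0),\\ \mathbf r'&=-2\gamma P^\top\mathbf s+E_2\mathbf y(0)+\gamma E_3\mathbf r,\\ \mathbf y(T)&=E_4\mathbf y(0)+\gamma E_5\mathbf r+\gamma E_6\mathbf s .\end{aligned}$$

Each entry of each $E_m$ is $1$ or $-2$ times an entry of some $Q^t$ with $t\ge T/8$. By (20), $\|E_m\|\le2N\epsilon$. Also $\|P\|\le N$. The map over one period is thus

$$\operatorname{diag}(0,\,4\gamma^2P^\top P)+E,\qquad\|E\|\le C(1+\gamma)^2N^2\epsilon .$$

The first matrix is symmetric and has dimension at most $2N$. When $\vartheta E$ is added to it, $0\le\vartheta\le1$, every eigenvalue stays within $\|E\|$ of its spectrum, by the Bauer–Fike theorem. Following the largest eigenvalue continuously through at most $2N$ discs of radius $\|E\|$ shows that the period map has spectral radius at least $4\gamma^2\|P\|^2-4N\|E\|$.

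For large $T$ we have $\|P\|\ge1$. If $\gamma\|P\|\ge1$, then $1+\gamma\le2\gamma\|P\|$, and the spectral radius is at least $\gamma^2\|P\|^2(4-CN^3\epsilon)$. This exceeds 1 for large $T$, so some trajectory is unbounded. A safe rule therefore has $\gamma<1/\|P\|$, and (21) gives the claim. ■

## V. SWITCHING NETWORKS

### A. GAINS OF ORDER $1/T^2$ ARE SAFE

*Theorem 4:* In Model III, if

$$\eta_e\Lambda_e\le\frac1{4T_e^2}\quad\text{on every link},$$

then $\mathbf x(k)\to\mathbf x^*$, for every value of $B$.

*Proof:* Fix a horizon $H$. A packet is a triple $(e,s,k)$ with $a_e(k,s)=1$, and it transfers $v=\eta_eq_e(g_e(s))$. Unindexed sums below run over packets with $0\le k<H$.

Let $\delta_i(k)=x_i(k+1)-x_i(k)$ for $-T_{\max}<k<H$, and let $\delta_i(k)=0$ otherwise. Put

$$D=\sum\frac{v^2}{\eta_e},\qquad V=\sum_iL_i\sum_{k\ge0}\delta_i(k)^2,\qquad V_0=\sum_iL_i\sum_{k<0}\delta_i(k)^2 .$$

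A packet of delay $\tau$ has $\eta_e\Lambda_e\le\frac14(\tau+1)^{-2}$. At a given step, agent $i$ receives at most $d_i$ packets with each delay. So the sum of $\eta_e\Lambda_e$ over the packets it receives is at most $d_i\pi^2/24$. By Cauchy–Schwarz, $L_i\delta_i(k)^2$ is at most $\frac{\pi^2}{24}L_id_i$ times the sum of $v^2/(\eta_e\Lambda_e)$ over these packets. Adding over $i$ and $k\ge0$ gives

$$V\le\tfrac{\pi^2}{24}D. \tag{22}$$

Let $\delta_i^*(s)=\sup_{\tau\ge1}\tau^{-1}\sum_{k=s}^{s+\tau-1}|\delta_i(k)|$. The one-sided Hardy–Littlewood maximal inequality [21] states that $\|\delta_i^*\|\le2\|\delta_i\|$. For a packet of delay $\tau$ we have $|x_i(k)-x_i(s)|\le\tau\delta_i^*(s)$. At most $d_i$ packets at agent $i$ share a sending time. Hence (4) gives

$$\sum\eta_e\big(g_e(k)-g_e(s)\big)^2\le\tfrac14\sum_iL_i\|\delta_i^*\|^2\le V+V_0. \tag{23}$$

The sector condition gives $g_e(s)v\ge v^2/\eta_e$. By smoothness, Cauchy–Schwarz, (22) and (23),

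$$\begin{aligned}0\le\overline F(\mathbf x(H))&\le\overline F(\mathbf x(0))-\sum g_e(k)v+\tfrac12V\\&\le\overline F(\mathbf x(0))-D+\sqrt{D(V+V_0)}+\tfrac12V\\&\le\overline F(\mathbf x(0))-\tfrac17D+\sqrt{DV_0}.\end{aligned}$$

The last line uses $\pi/\sqrt{24}+\pi^2/48<6/7$. Thus $D$ and $V$ are bounded independently of $H$.

It follows that $\mathbf x(k+1)-\mathbf x(k)\to0$ and that $q_e(g_e(s))\to0$ on active links. By the assumption on $q_e$, also $g_e(s)\to0$ on active links. The links active in any $B$ consecutive steps connect all agents, and the change of $\nabla F$ over those steps tends to zero. Hence $\max_{i,j}|f_i'(x_i(k))-f_j'(x_j(k))|\to0$. Feasibility and strong convexity give $\mathbf x(k)\to\mathbf x^*$. ■

### B. THE SQUARE IS NECESSARY

Undelayed switching links can reverse the sign of an imbalance in about $T$ steps while dissipating only a fraction $O(1/T)$ of it. A delayed correction then arrives with the wrong sign. Such nearly lossless steering is familiar from counterflow heat exchange and from products of slowly rotating projections [22].

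*Theorem 5:* Every rule that is safe for Model III satisfies $\phi(T)=O(T^{-2})$ as $T\to\infty$, with a constant depending only on $\phi(1)$. This is already forced by costs $x^2/2$, linear links, constant delays, and graphs that are connected and have degrees at most four at every step.

*Proof:* Let $N\ge4$ be the even number in $\{T-2,T-1\}$. The agents are $(j,+)$ and $(j,-)$ for $j\in\mathbb Z_N$. Take $b=0$, $L_i=1$ and $d_i=4$. At step $k$ the following links are active.

- Undelayed links join $(j,\pm)$ to $(j+1,\pm)$, forming two rings.
- Undelayed links join $(j,+)$ to $(j+k,-)$.
- Links with $T_e=T$ and constant delay $N$ join $(j,\pm)$ to $(j+N/2,\pm)$.

The gains are $\eta_0=\phi(1)/8$ and $\eta=\phi(T)/8$. By Lemma 3, $2\eta\le\eta_0$ for large $T$.

Let $\zeta=e^{\mathrm i\pi/N}$ and $\varsigma=2-2\cos(2\pi/N)$. We look for a complex solution

$$x_{j,\pm}(k)=\zeta^{2j\pm k}\,r^k\,v_\pm,\qquad r>1 .$$

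Its coordinates sum to zero. Since $\zeta^N=-1$, substitution in (2) gives

$$\zeta^{\pm1}r\,v_\pm=m(r)v_\pm+\eta_0v_\mp,\qquad m(r)=1-\eta_0-\eta_0\varsigma+2\eta r^{-N}.$$

A nonzero solution exists when

$$\chi(r):=|\zeta r-m(r)|^2-\eta_0^2=0 .$$

Put $\xi=2\eta-\eta_0\varsigma\le\eta_0$, so that $m(1)=1-\eta_0+\xi\le1$. If $\xi>\pi^2/(\eta_0N^2)$, then

$$\chi(1)=(\eta_0-\xi)^2+2m(1)\big(1-\cos\tfrac\pi N\big)-\eta_0^2\le-\eta_0\xi+\frac{\pi^2}{N^2}<0 .$$

Since $\chi(r)\to\infty$ as $r\to\infty$, there is a root $r>1$. The real or imaginary part of the corresponding solution is an unbounded feasible trajectory. A safe rule therefore has

$$2\eta\le\frac{\pi^2}{\eta_0N^2}+\eta_0\varsigma\le\frac{\pi^2(\eta_0^{-1}+4\eta_0)}{(T-2)^2}.\qquad■$$

## VI. EXAMPLE AND DISCUSSION

Take two rings of $m$ agents with costs $x^2/2$ and undelayed links of gain $\eta_0$. Join corresponding agents by links with $T_e=m^2$ and gain $\eta$. This represents two clusters of servers in which every server has one long-distance connection. Here $\lambda_2\asymp\min\{\eta_0/m^2,\eta\}$. Table 2 compares the resulting time constants.

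**TABLE 2. Order of $T_{\max}+1/\lambda_2$ for the two-ring network.**

| Tuning | Time constant |
|---|---|
| Common gain of order $1/T_{\max}$, the delay scaling of [1] | $m^4$ |
| Any pair with $\eta_0\eta=O(T_{\max}^{-2})$, as required by [10, Eq. (10)] | at least $m^3$ |
| Theorem 2, one packet per period | $m^2\log m$ |
| Theorem 1 | $m^2$ |

When the delays equal their bounds, information needs about $m^2$ steps to pass between the rings. So for fixed accuracy, the convergence time in Theorem 1 is within a logarithmic factor of the best possible on this network.

*Remark 1:* The following points concern the scope of the results.

i) The proofs of Theorems 1 and 2 use the graph only through (5) and Lemma 1. They apply unchanged to any twice differentiable $F$ with $\mu I\preceq\nabla^2F\preceq \mathcal H$, and to any vectors $\mathbf u_e$ with $\sum_e\mathbf u_e\mathbf u_e^\top/\Lambda_e\preceq \mathcal H^{-1}$. The feasible set is then $\mathbf x(0)+\operatorname{span}\{\mathbf u_e\}$. This covers several resources with coupled costs. It also covers gradient descent in which each partial derivative is evaluated at its own delayed iterate.

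ii) A Lyapunov argument that remains valid under arbitrary switching cannot prove Theorem 1 or 2, since its conclusion would contradict Theorem 5.

iii) The nonlinearity in (2) acts on the difference of marginal costs, like the outer map in [1, Eq. (16)]. We make no claim of exact convergence when each marginal cost is quantized before the difference is taken.

## VII. CONCLUSION

On undirected networks with smooth strongly convex costs, anytime-feasible allocation can be tuned without knowing the largest delay. The largest safe local gain has order $1/T$ for linear single time-scale updates on a fixed graph, $1/(T\log T)$ for the local double time-scale scheme, and $1/T^2$ under switching. On fixed graphs the largest delay enters the convergence time additively, up to logarithmic factors.

Several questions remain. We have not computed the constants in Theorems 1 and 2, and Theorem 4 gives no rate. Theorem 3 uses the double time-scale scheme, so it does not show that quantization or packet loss alone forces the logarithm. Directed networks are also left open.
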